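# The Optimal Order of Convergence for Large Anonymous Formations on a Noiseless Single-Hop Fading Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast agents can be guaranteed to reach a formation by simultaneous broadcasts. The agents start in a bounded region, run the same deterministic protocol, and share a noiseless single-hop channel with arbitrary unknown positive fading. They must stay within a fixed positive multiple of their initial disagreement from the convex hull of their initial states. With $m\ge2$ orthogonal broadcasts per update, the best error after $k$ updates that can be guaranteed for all numbers of agents is $2^{-\rho^{k+o(k)}}$, where $\rho>1$ solves $\rho^2=(m-1)\rho+1$. The optimal order of convergence is thus the golden ratio for two broadcasts and $1+\sqrt2$ for three. An explicit protocol attains it. The matching lower bound holds for every such protocol, with unlimited memory and no regularity assumption, once there are at least $4(2m)^k$ agents.

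## I. Introduction

A team of agents that must take up a formation first has to agree on where to put it. On a wireless medium, this can be done without separating the agents' transmissions. If all agents broadcast a value and a constant pilot at once, each receiver can divide the two superposed signals and obtain a weighted average, although the fading coefficients are unknown [2].

Molinari and Raisch [1] built a planar formation controller on this idea. It uses three orthogonal broadcasts per update, however many agents there are. Later work adds collision avoidance [3] and heterogeneous dynamics [4]. These controllers average repeatedly, so their speed depends on the fading. In [4], for example, geometric convergence is obtained by assuming a uniform bound on the ergodicity coefficient of products of the channel matrices.

Counting broadcasts per update leaves open how many updates are needed. We therefore ask: *with this channel and $m$ broadcasts per update, how fast can the formation error be forced to zero, whatever the fading and the number of agents?*

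We answer the question for deterministic anonymous protocols on a noiseless single-hop channel. The agents start in a bounded region and may leave the convex hull of their initial states by a fixed positive fraction of their initial disagreement. For $m\geq2$, the optimal error is doubly exponentially small, and the number of correct digits grows per update by the factor

$$\rho=\frac{m-1+\sqrt{(m-1)^2+4}}{2}. \tag{1}$$

With the three broadcasts of [1], this factor is $1+\sqrt2$, which exceeds the order 2 of Newton's method. The lower bound for accuracy $\varepsilon$ needs only $(\log_2(1/\varepsilon))^3$ agents, for small $\varepsilon$.

The closest nonlinear protocol is the max-consensus scheme of [5], which terminates in finite time under fading. There, termination is derived from asymptotic convergence for the given coefficients. The scheme of [6] tolerates noise and uses resources logarithmic in the number of agents. Tight bounds on contraction rates are known for message passing over changing graphs [7], where the optimal rates are geometric. We know of no earlier superlinear rate that is uniform in the fading and the number of agents, and of no lower bound on the rate of general protocols for this channel.

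Several ingredients are borrowed. Convex agreement through the longest common prefix of the inputs appears in [8], and searching over prefix lengths goes back at least to [9]. Shifted grids are from [10]. In [5], too, an agent decides whether to broadcast by comparing its value with the received average. The golden ratio is known to govern binary search with delayed answers [11], which resembles our protocol for $m=2$. Our lower bound merges indistinguishable executions, as is done for collision channels in [12]. Here the signals are real vectors, and the argument has to track the subspaces they span.

Sections II and III fix the notation and the problem. Section IV describes the channel, and Section V the protocol. Section VI proves both bounds. Section VII counts transmissions, and Section VIII concludes.

## II. Notation

Distances are measured in the maximum norm, and $\log$ means $\log_2$. Unless stated otherwise, $m\ge2$. The number $\rho$ in (1) satisfies $\rho^2=(m-1)\rho+1$ and $m-1<\rho<m$. Define

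$$a_{-1}=0,\qquad a_0=1,\qquad a_k=(m-1)a_{k-1}+a_{k-2}. \tag{2}$$

By induction, $a_k\ge\rho^{k-1}$ for $k\ge0$. These are the Fibonacci numbers for $m=2$ and the Pell numbers for $m=3$.

A *word* is an infinite sequence over an alphabet $\{0,\dots,b-1\}$. If agent $i$ holds a word, $z_i(\ell)$ is the integer whose base-$b$ digits are the first $\ell$ letters of that word.

## III. Problem Description

As in [1], the agents $\mathcal N=\{1,\dots,n\}$, $n\ge2$, obey $\dot{\mathbf p}_i=\mathbf u_i$ in the plane. Agent $i$ has a desired displacement $\mathbf d_i$ from the centroid of the formation, and we call $\mathbf q_i=\mathbf p_i-\mathbf d_i$ its state. The formation is reached when the *disagreement*

$$\delta(t)=\max_{i,j}\|\mathbf q_i(t)-\mathbf q_j(t)\|$$

vanishes. We normalize the initial states to lie in $[0,1)^2$ and write $\delta_0=\delta(0)$.

Updates take place at fixed times $0=t_0<t_1<\cdots$, at least $\Delta>0$ apart. At time $t_k$, agent $i$ broadcasts $\tau_i(k)\in\mathbb R^m$ and receives $\nu_i(k)\in\mathbb R^m$.

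**Definition 1.** The *view* of agent $i$ after $k$ updates is $(\mathbf q_i(0),\nu_i(0),\dots,\nu_i(k-1))$. A *protocol* consists of arbitrary maps, the same for all agents, that determine $\tau_i(k)$ and $\mathbf q_i(t_k)$ from this view. The maps may depend on $n$ and $k$.

Protocols are thus deterministic and anonymous. Anonymity matters, since a designated leader could simply announce its state. We also have to exclude protocols that send everybody to a prearranged point.

**Definition 2.** For $\kappa\ge0$, a protocol is *$\kappa$-local* if, in every execution, every $\mathbf q_i(t_k)$ is within distance $\kappa\delta_0$ of the convex hull of the initial states.

The controller of [1] is a $0$-local protocol with $m=3$ when all agents use the same parameters and their auxiliary variables start at their positions.

The *worst-case error* $e_k$ of a protocol for $n$ agents is the supremum of $\delta(t_k)$ over all initial states and all fading coefficients.

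## IV. Communication System

### A. Wireless Multiple Access Channel

We use the noiseless channel of [1] on the complete graph:

$$\nu_i(k)=\sum_{j\ne i}\xi_{ij}(k)\,\tau_j(k),\qquad \xi_{ij}(k)>0. \tag{3}$$

The $m$ components of one update share the same coefficients. The coefficients are unknown and otherwise arbitrary. In particular, they need not be reciprocal or bounded away from zero. By adding its own vector to (3), an agent obtains a combination of all $n$ vectors with positive coefficients.

### B. Communication System Design

In each update, some set $\mathcal S$ of agents is *active*, and the others broadcast zero. An active agent $j$ holds an integer $z_j\geq0$ and broadcasts

$$\big(1,\ z_j,\ \psi_{g_1}(z_j),\dots,\psi_{g_{m-2}}(z_j)\big),\qquad \psi_g(z):=\sum_{c=1}^{\infty}\max\{0,\,z-cg+\tfrac12\}, \tag{4}$$

where $g_1,\dots,g_{m-2}$ are positive integers known to everyone. If $\mathcal S\neq\emptyset$, agent $i$ adds its own vector and divides by the first component. This gives

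$$\bar z_i=\sum_{j\in\mathcal S}h_{ij}z_j,\qquad \bar\psi_{i,s}=\sum_{j\in\mathcal S}h_{ij}\psi_{g_s}(z_j),$$

with positive weights $h_{ij}$ that sum to one.

**Observation 1.**

1. Every agent learns whether $\mathcal S$ is empty.
2. If $\mathcal S\ne\emptyset$, every agent learns, for each $s$, whether $\lfloor z_j/g_s\rfloor$ is constant on $\mathcal S$.
3. If $z_j$ is constant on $\mathcal S$, then $\bar z_i=z_i$ for all $i\in\mathcal S$. Otherwise, $\bar z_i\ne z_i$ for every active agent with the smallest or the largest value.

*Proof.* Claims 1 and 3 follow from positivity of the coefficients. For a single term of $\psi_g$, Jensen's inequality is strict exactly when there are values $z_j$ on both sides of $cg-\frac12$. Hence $\bar\psi_{i,s}=\psi_{g_s}(\bar z_i)$ if and only if $\lfloor z_j/g_s\rfloor$ is constant on $\mathcal S$. ∎

One update therefore performs $m-2$ tests whose outcomes everybody learns. It also performs one test whose failure only some agents notice.

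## V. Proposed Solution

The agents remain at rest while they search for the scale of their disagreement. Once they know it, they select a centroid and move.

### A. Prefix Search

**Proposition 1.** Let each agent hold a word, and let $\lambda\le\infty$ be the length of the longest common prefix of these words. In $k$ updates, all agents can determine $\mu=\min\{\lambda,a_k-1\}$.

*Proof.* Call an agent *extreme* if its word is lexicographically smallest or largest. Extreme agents attain the minimum and the maximum of $z_j(\ell)$ for every $\ell$. Hence, on any set containing all extreme agents, $z_j(\ell)$ is constant if and only if $\lambda\ge\ell$.

When $r$ updates remain, all agents know an integer $u$ and know which of two modes holds.

- *Plain mode:* $\mu\in[u,u+a_r)$.
- *Flagged mode:* $\mu\in[u,u+a_r+a_{r-1})$, and each agent has a private flag. If $\lambda\ge u+a_r$, no flag is raised. Otherwise, the flags of all extreme agents are raised.

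In both modes, the interval is contained in $[0,a_k)$. The search starts in plain mode with $r=k$ and $u=0$.

For $r\ge1$, put $\ell_s=u+sa_{r-1}$ for $s=0,\dots,m-1$. In plain mode all agents are active, and in flagged mode those with a raised flag are. They broadcast (4) with $z_j=z_j(\ell_{m-1})$ and $g_s=b^{\ell_{m-1}-\ell_s}$, so that $\lfloor z_j/g_s\rfloor=z_j(\ell_s)$.

If nobody is active, the mode was flagged and $\lambda\ge u+a_r$. Since $u+a_r\le a_k-1$, we have $\mu\in[u+a_r,u+a_r+a_{r-1})$. This is plain mode for $r-1$.

Otherwise, $\mu\in[u,u+a_r)$ and all extreme agents are active. By Observation 1, everybody learns the largest $s\in\{0,\dots,m-2\}$ with $\lambda\ge\ell_s$. As $\ell_s<u+a_r\le a_k$, also $\mu\ge\ell_s$. There are two cases.

- If $s<m-2$, then $\mu\in[\ell_s,\ell_s+a_{r-1})$. This is plain mode for $r-1$.
- If $s=m-2$, then (2) gives $\mu\in[\ell_{m-2},\ell_{m-2}+a_{r-1}+a_{r-2})$. Each agent resets its flag, raising it exactly if it was active and $\bar z_i\ne z_i$. By the third claim of Observation 1, this is flagged mode for $r-1$.

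At $r=0$, the interval contains a single integer in either mode. ∎

### B. Shifted Grids

Nearby points can be separated by a coarse grid line, so we use three grids. For $\sigma\in\{0,\frac13,\frac23\}$, the point $\mathbf q_i(0)+(\sigma,\sigma)$ lies in $[0,2)^2$. Repeatedly dividing this square into four half-open squares assigns to agent $i$ a word over four letters, its *$\sigma$-word*. The first $\ell$ letters name a cell of side $2^{1-\ell}$.

Let $\lambda_\sigma$ be the length of the longest common prefix of the $\sigma$-words, and let $\lambda^*=\max_\sigma\lambda_\sigma$.

**Proposition 2.** If $\delta_0>0$, then $\frac13\,2^{-\lambda^*}\le\delta_0<2^{1-\lambda^*}$.

*Proof.* The upper bound holds because, for some shift, all agents share a cell of side $2^{1-\lambda^*}$.

Put $h=2^{-\lambda^*}$. For each $\sigma$, the agents do not share a cell of side $h$. Thus the range of one coordinate of the initial states contains a point of $h\mathbb Z-\sigma$. Two shifts $\sigma\ne\sigma'$ use the same coordinate. The number $(\sigma-\sigma')/h$ is a multiple of $\frac13$ but not an integer, so the two points are at least $h/3$ apart. ∎

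The agents can test whether $\lambda_\sigma\ge\ell$ in two updates. In the first, all are active with $z_j=z_j(\ell)$. In the second, those with $\bar z_i\ne z_i$ are active. Six updates therefore tell everybody which shifts satisfy $\lambda_\sigma\ge\ell$. We call this a *check at depth $\ell$*.

### C. Controller

Fix $\kappa>0$ and put $J=\max\{0,\lceil\log(3/\kappa)\rceil\}$.

**Step 1.** For $K=2,3,\dots$, check depth $a_K^{\,K}$. Stop at the first $K$ with $\lambda^*<a_K^{\,K}$.

**Step 2.** Set $u=0$, $\beta=a_K^{\,K-1}$ and $\sigma=0$. The following stage is repeated, and it maintains

$$u\le\lambda_\sigma\le\lambda^*<u+\beta a_K. \tag{5}$$

Delete the first $u$ letters of the $\sigma$-words and read blocks of $\beta$ letters as single letters. Apply Proposition 1 with $K$ updates, and put $u'=u+\beta\mu$. By (5), we have $u'\le\lambda_\sigma<u'+\beta$. Now check depth $u'+\beta$.

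- If some shift passes, replace $\sigma$ by the smallest such shift and repeat the stage.
- If none passes and $\beta>1$, replace $(u,\beta)$ by $(u',\beta/a_K)$ and repeat the stage.
- If none passes and $\beta=1$, stop. Then $\lambda_\sigma=\lambda^*=u'$.

**Step 3.** Read the $J$ letters that follow the common prefix of the $\sigma$-words as $2J$ bits. Initially all agents are candidates. For each bit in turn, the candidates whose bit is 0 are active. If there are any, the other candidates withdraw. After $2J$ updates, everybody knows the first $\lambda^*+J$ letters of a surviving candidate. Let $\mathbf p^*$ be the center of the cell they name, minus $(\sigma,\sigma)$.

**Step 4.** Each agent applies $\mathbf u_i=(\mathbf p^*-\mathbf q_i(0))/\Delta$ for a time $\Delta$, and then rests.

## VI. Convergence

Both theorems concern the channel (3) and protocols in the sense of Definition 1.

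**Theorem 1.** Let $m\ge2$ and $\kappa>0$. The protocol of Section V-C is $\kappa$-local and does not use $n$. If $\delta_0>0$, it reaches the formation exactly after at most

$$\Lambda+18\sqrt\Lambda+44+2J$$

updates, where $\Lambda=\log_\rho\log(2/\delta_0)$. With $c=62+2J$, it satisfies

$$e_k\le 2^{\,1-\rho^{\,k-c\sqrt k}}\qquad\text{for all } n\geq2,\ k\ge1 .$$

**Theorem 2.** Let $m\ge2$ and $\kappa\ge0$. There is a constant $c'=c'(m,\kappa)$ such that, for all $k\ge1$ and $n\ge4(2m)^k$, every $\kappa$-local protocol satisfies

$$e_k\ge2^{-c'k\rho^k}.$$

This holds even if the initial states lie on a horizontal line and all fading coefficients lie in $(0,1)$.

**Corollary 1.** Let $m\ge2$ and $\kappa>0$, and let $\varepsilon_k$ be the infimum of $\sup_n e_k$ over all $\kappa$-local protocols. Then

$$\lim_{k\to\infty}\big(\log(1/\varepsilon_k)\big)^{1/k}=\rho .$$

Moreover, for $n\ge(\log(1/\varepsilon))^3$, the least number of updates that guarantees disagreement at most $\varepsilon$ is $(1+o(1))\log_\rho\log(1/\varepsilon)$ as $\varepsilon\to0$.

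*Proof.* Combine the two theorems. For the second claim, note that $\rho^3>2m$. Hence $c'k\rho^k<\log(1/\varepsilon)$ implies $4(2m)^k\le n$ when $\varepsilon$ is small. ∎

### A. Proof of Theorem 1

If $\delta_0=0$, Step 1 never ends and the agents remain in formation. Let $\delta_0>0$. By Proposition 2, the distance from $\mathbf p^*$ to the initial state of a surviving candidate is at most

$$2^{-\lambda^*-J}\le3\cdot2^{-J}\delta_0\le\kappa\delta_0 .$$

So the protocol is $\kappa$-local.

Step 1 takes at most $6K$ updates. In Step 2, every change of shift strictly increases $\lambda_\sigma$, so there are at most two changes. Hence there are at most $K+2$ stages of $K+6$ updates each. The total is at most $K^2+14K+12+2J$.

If $K\ge3$, then

$$\log(2/\delta_0)>\lambda^*\ge a_{K-1}^{\,K-1}\ge\rho^{(K-2)^2}.$$

Thus $K\le2+\sqrt\Lambda$, which also holds for $K=2$. This gives the stated number of updates.

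Finally, suppose $\delta(t_k)>0$. Then nobody has moved, so $\delta(t_k)=\delta_0=2^{1-\rho^\Lambda}$. Also $k<\Lambda+18\sqrt\Lambda+44+2J$, which implies $\Lambda\ge k-c\sqrt k$. ∎

### B. Proof of Theorem 2

Two groups of agents whose broadcasts span the same subspace can be made deaf to each other. An accurate protocol must therefore allow few separated groups with the same history of subspaces. We count such groups backwards in time.

Fix a $\kappa$-local protocol for $n\ge4(2m)^k$ agents, and suppose that $e_k<2^{-L}$ for an integer $L\ge1$. We use only the initial states $(x2^{-L},0)$ with $x\in\{0,\dots,2^L-1\}$, and call $x$ a *site*.

A view of *duration* $l$ consists of a site and $l$ received vectors. For $s\le l$, let $\tau_s(w)$ be the vector broadcast at update $s$ by an agent with view $w$. For a finite nonempty set $E$ of views of duration $l$, define

$$V_s(E)=\operatorname{span}\{\tau_s(w):w\in E\},\qquad R_s(E)=\Big\{\sum_{w\in E}\xi_w\tau_s(w):0<\xi_w<1\Big\}.$$

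The set $R_s(E)$ is the image of an open cube under a linear map onto $V_s(E)$, so it is open in $V_s(E)$. It is also closed under multiplication by factors in $(0,1]$.

**Definition 3.** The set $E$ is a *run* if, for every $s<l$, each view in $E$ receives at update $s$ a vector in $R_s(E)$. Its *profile* is $(V_0(E),\dots,V_{l-1}(E))$, and its *next space* is $W(E)=V_l(E)$.

**Proposition 3.**

1. A run with $|E|\le n/2$ is exactly the set of views in some execution with coefficients in $(0,1)$.
2. If $E\subseteq E'$ and $V_s(E)=V_s(E')$, then $R_s(E)\subseteq R_s(E')$. Consequently, a finite union of runs with a common profile is a run with that profile.
3. If $E$ is a run of duration $l$ and $\nu\in R_l(E)$, appending $\nu$ to every view gives a run $E\nu$ of duration $l+1$. Its profile is that of $E$ followed by $W(E)$.

*Proof.* For claim 1, assign every view to at least two agents. Each receiver then has, for every $w\in E$, another agent holding $w$. Divide the required coefficient $\xi_w$ equally among those other agents. By induction over the updates, all agents obtain their assigned views.

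For claim 2, let $\nu\in R_s(E)$. By openness, $\nu-\theta\sum_{w\in E'\setminus E}\tau_s(w)$ lies in $R_s(E)$ for small $\theta\in(0,1)$. Hence $\nu\in R_s(E')$.

Claim 3 follows from the definition. ∎

We count two kinds of arrangements.

**Definition 4.** A *row* of duration $l$ is a nonempty sequence of runs of duration $l$ with a common profile. Each run has at most $(2m)^l$ views, and all its sites are smaller than all sites of the next run.

A *nest* consists of a row of *hosts* and, for each host, a row of *guests* of the same duration, such that:

- for each guest $Y$ of a host $X$, the set $X\cup Y$ is a run with the profile of $X$;
- all sites of a host and its guests are smaller than all sites of the next host and its guests.

Let $A_l$ be the largest number of members of a row of duration $l$. Let $B_l$ be the largest total number of guests in a nest of duration $l$.

A guest need not have the profile of its host. It may span smaller subspaces and be unaware that the host exists. Since every run can host itself,

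$$A_0=2^L,\qquad 1\le A_l\le2^L,\qquad A_l\le B_l\le A_l^2. \tag{6}$$

**Proposition 4.** $A_k\le(4\kappa+2)L$.

*Proof.* The members of a row occupy disjoint intervals of sites. Sort them into $L$ classes, so that the intervals in class $p\in\{1,\dots,L\}$ contain between $2^{p-1}$ and $2^p$ sites.

Suppose class $p$ has $N\ge4\kappa+2$ members, and let $E$ and $E'$ be the first and the last. In units of $2^{-L}$, their intervals are at distance at least $(N-2)2^{p-1}+1$.

Execute $E$ alone. By locality, the final abscissas of its agents are within $\kappa2^p$ units of its interval. The same holds for $E'$. By Proposition 3, $E\cup E'$ can also be executed, because it has at most $2(2m)^k\le n/2$ views. Views determine final states, so this execution ends with a disagreement of at least

$$(N-2)2^{p-1}+1-2\kappa2^p\ge1$$

units. This contradicts $e_k<2^{-L}$. ∎

For the next three propositions, fix $l<k$ and write $A=A_{l+1}$ and $B=B_{l+1}$.

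A *batch* is a nonempty finite set of runs of duration $l$, each with at most $2(2m)^l$ views. Its next space is the sum of the next spaces of its runs. A sequence of batches is *ordered* if all their runs have a common profile and all sites of each batch are smaller than all sites of the next. A row of duration $l$ is an ordered sequence of one-element batches.

**Proposition 5.** Consider an ordered sequence of batches.

1. At most $A$ of them have the same next space.
2. If all next spaces have dimension at least $j$ and lie in a common space of dimension $r\ge j$, there are fewer than $(A+1)^{r-j+1}$ batches.

*Proof.* From each batch with next space $W$, select between one and $m$ runs whose next spaces sum to $W$. Their union is a run with at most $(2m)^{l+1}$ views. Extend each union by the third claim of Proposition 3. The results form a row of duration $l+1$, which proves claim 1.

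Claim 2 follows by induction on $r$, and claim 1 is the case $r=j$. Suppose $r>j$ and there are at least $(A+1)^{r-j+1}$ batches. Cut the sequence into $A+1$ consecutive blocks of at least $(A+1)^{r-j}$ batches. By induction, the next spaces in each block sum to the whole $r$-dimensional space. Merging each block into one batch contradicts claim 1. ∎

This alone would bound the order of convergence by about $m$. The exact value comes from dimension two, where a ray lying between two other rays can be hidden.

**Proposition 6.** Suppose that the next spaces of a row of duration $l$ lie in a common space of dimension $r$. The row has at most $2A$ members if $r\le1$, and fewer than $15LB(A+1)^{r-2}$ members if $r\ge2$.

*Proof.* For $r\le1$, there are at most two possible next spaces, and Proposition 5 applies.

Let $r=2$, and denote the common plane by $\Pi$. At most $2A$ members have next space $\{0\}$ or $\Pi$. For every other member $E$, choose a nonzero $v_E\in R_l(E)$. Identify $\Pi$ with $\mathbb R^2$, and let $\varphi_E\in[0,2\pi)$ be the angle of $v_E$. Split these members into two subrows, according to whether $\varphi_E<\pi$. We bound each subrow by $2A+4LB$.

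Number the members of the subrow from 0. A *$p$-block* consists of the members whose numbers have the same integer quotient on division by $2^p$. By (6), the whole subrow is one $L$-block.

Equal angles give equal next spaces, so at most $2A$ members have the smallest or the largest angle of the subrow. For any other member $E$, take the least $p\in\{1,\dots,L\}$ such that $\varphi_E$ is neither smallest nor largest in its $p$-block. Then $\varphi_E$ is smallest or largest in its $(p-1)$-block, which is the left or the right half of the $p$-block. Label $E$ by $p$, by that half, and by whichever of "smallest" and "largest" applies, choosing one if both do. There are at most $4L$ labels.

Fix a label, and consider a $p$-block that contains members with this label. These members all have the same angle $\varphi$. The block also contains runs $E^-$ and $E^+$ with

$$\varphi_{E^-}<\varphi<\varphi_{E^+}<\varphi_{E^-}+\pi .$$

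Take a sufficiently short nonzero vector $\nu$ of angle $\varphi$. Then $\nu\in R_l(E)$ for every member $E$ of the block with the given label. Moreover, $\nu$ is a combination of $v_{E^-}$ and $v_{E^+}$ with coefficients in $(0,1]$. Since $E^-$ and $E^+$ are disjoint, $\nu\in R_l(E^-\cup E^+)$.

Take $(E^-\cup E^+)\nu$ as a host, with these runs $E\nu$ as its guests. The profile of the host is that of the row followed by $\Pi$. The profile of each guest is that of the row followed by $\mathbb R\nu$. By Proposition 3, the union of the host and any guest is a run with the host's profile. The host has at most $2(2m)^l\le(2m)^{l+1}$ views.

Doing this in every such $p$-block gives a nest of duration $l+1$. Hence at most $B$ members carry the label. In total, the row has at most

$$2A+2(2A+4LB)\le14LB$$

members, which settles $r=2$.

For $r>2$, use induction. A row with at least $15LB(A+1)^{r-2}$ members can be cut into $A+1$ consecutive blocks, each too long for its next spaces to lie in dimension $r-1$. These blocks form an ordered sequence of batches with the same next space, contrary to Proposition 5. ∎

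**Proposition 7.** With $\Gamma=15(m+1)2^{m-1}L$,

$$A_l\le\Gamma A^{m-2}B,\qquad B_l\le\Gamma A^{m-1}B. \tag{7}$$

*Proof.* Proposition 6 with $r=m$ gives $A_l\le15LB(A+1)^{m-2}$.

Now consider a nest of duration $l$. Classify each host by the dimension $j$ of the sum of the next spaces of its guests.

There are at most $A_l$ hosts with $j\le1$. By Proposition 6, each has at most $2A$ guests. Together they have at most $30LB(A+1)^{m-1}$ guests.

Fix $j\in\{2,\dots,m\}$. To each host $X$ of this class, associate the batch $\{X\cup Y:Y\text{ is a guest of }X\}$. These batches form an ordered sequence, and their next spaces have dimension at least $j$. By Proposition 5, there are fewer than $(A+1)^{m-j+1}$ such hosts. By Proposition 6, each has fewer than $15LB(A+1)^{j-2}$ guests. The class therefore contributes at most $15LB(A+1)^{m-1}$ guests.

Summing over the classes gives $B_l\le15(m+1)LB(A+1)^{m-1}$. Since $A+1\le2A$, both claims follow. ∎

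It remains to solve (7). Put

$$\mathbf y_l=\begin{bmatrix}\log A_l\\ \log B_l\end{bmatrix},\qquad Q=\begin{bmatrix}m-2&1\\ m-1&1\end{bmatrix},\qquad \mathbf v=\begin{bmatrix}1\\ 1+1/\rho\end{bmatrix}.$$

The matrix $Q$ is nonnegative, and $Q\mathbf v=\rho\mathbf v$. Let $\gamma=2\log L+c_1$, with $c_1=c_1(m,\kappa)$ large enough. Then (6), (7) and Proposition 4 give, entrywise,

$$\mathbf y_k\le\gamma\mathbf v,\qquad \mathbf y_l\le Q\mathbf y_{l+1}+\gamma\mathbf v .$$

As $\rho/(\rho-1)<3$, it follows that

$$L=\log A_0\le\gamma(1+\rho+\dots+\rho^k)\le3\rho^k(2\log L+c_1).$$

If $c_2=c_2(m,\kappa)$ is large enough, this fails for $L=\lceil c_2k\rho^k\rceil$ and every $k\ge1$. For that $L$ we must have $e_k\ge2^{-L}$. Theorem 2 follows with $c'=c_2+1$. ∎

### C. Variants

If the horizon is fixed in advance, the agents can stay in the convex hull itself.

**Proposition 8.** Fix $k\ge1$. For agents on a line and $m\ge2$, there is a $0$-local protocol with $e_k\le2^{1-a_k}$ for all $n$. In the plane, for $m\ge3$, there is one with $e_{2k+4}\le2^{1-a_k}$ for all $n$.

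*Proof.* Apply Proposition 1 to the binary expansions of the abscissas. If $\mu=a_k-1$, they already differ by at most $2^{1-a_k}$, and each agent keeps its point. Otherwise, all agents know the midpoint $x^*$ of their smallest common dyadic interval. Some abscissas are less than $x^*$, and some are at least $x^*$. On a line, everybody moves to $x^*$.

In the plane, the two sides in turn broadcast a pilot and their two coordinates. Each agent obtains a point of the convex hull on each side. It replaces its own point by the point of abscissa $x^*$ on the segment between them.

Now repeat these $k+2$ updates for the ordinates of the resulting points, and move to the outcome. Taking convex combinations does not increase the spread of the abscissas. ∎

For $\kappa=0$, the optimal order is therefore $\rho$ on a line. In the plane, with $m\ge3$, it lies between $\sqrt\rho$ and $\rho$.

*A single broadcast.* Propositions 3–5 also hold for $m=1$, and they give $A_l\le2A_{l+1}$. Thus $e_k<2^{-L}$ implies $2^L\le2^k(4\kappa+2)L$. For $n\ge2^{k+2}$, the error $e_k$ is then at least a constant times $2^{-k}/k$. Superlinear convergence, uniformly in $n$, requires two broadcasts.

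*Multi-hop networks.* Suppose, as in [1], that the graph is only strongly connected at each update, and that the agents know a bound $D\ge n-1$. Replace each update by $D$ updates in which every agent broadcasts its current vector and adds to it what it receives. The set of agents holding a positive coefficient of a given original vector grows at every update until it is $\mathcal N$. Theorem 1 and Proposition 8 therefore carry over with $D$ times as many updates. We do not claim that this factor is optimal.

## VII. Number of Transmissions

For $n\ge4$, the averaging controller of [1] has $e_k=1$ for every $k$. To see this, place two groups of at least two agents at distance close to 1, and let the coefficients between the groups tend to zero.

With the same three broadcasts, Proposition 8 guarantees an error of $2^{-407}$ after 7 updates on a line. In the plane, it guarantees $2^{-69}$ after 14 updates. These finite-horizon bounds avoid the overhead in Theorem 1, which matters for small $k$.

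For fixed $m$, under the assumptions of Corollary 1, the optimal total number of orthogonal transmissions is

$$\Big(\frac{m}{\log\rho}+o(1)\Big)\log\log\frac1\varepsilon .$$

| $m$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\rho$ | 1.618 | 2.414 | 3.303 | 4.236 | 5.193 |
| $m/\log\rho$ | 2.881 | 2.359 | 2.321 | 2.401 | 2.525 |

For $m\ge7$, we have $m/\log\rho>m/\log m>2.49$. Four broadcasts per update are thus the best constant choice, and the three used in [1] are within 2% of it.

## VIII. Conclusion

On a noiseless single-hop channel with arbitrary positive fading, large anonymous formations can converge with order $\rho$ given by (1), for every $m\ge2$ and $\kappa>0$. No deterministic $\kappa$-local protocol has a higher order uniformly in the number of agents.

The protocol relies on exact equality tests, and the lower bound on arbitrarily weak links. Neither result addresses receiver noise or fading of bounded ratio. The optimal error for fewer than $4(2m)^k$ agents remains open, as does the exact planar order for $\kappa=0$.
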